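# Regression calibration for symmetric weighting algorithms: balancing bounded, arbitrarily dependent covariates under Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when weights that balance calibrated versions of noisy covariates also balance the true covariates. We assume that the true covariates are bounded and have fixed dimension $q$, and that the measurement errors are independent Gaussians with a known common covariance. The covariates may have any distribution and any dependence.

We show that one nonparametric maximum likelihood calibration serves every outcome-free weighting algorithm that treats the $n$ regions symmetrically. For each such algorithm and each polynomial feature, the reported and true imbalances differ, with high probability, by at most a power of $\log n$ times the norm of the weights. Under an overlap condition, stable balancing weights then balance the true covariate means at the root-$n$ rate, up to logarithms.

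We next consider symmetric algorithms that also know which regions share a state. With $m$ states of $p$ regions, the best factor that one calibration of the means can guarantee for this class is $\min\{m,e^{H(p)}\}^{1/2}n^{o(1)}$, where $H(p)\sim(\log p)^{q+1}/\{2(q+1)!(\log\log p)^q\}$.

## 1 Introduction

We study balancing weights when the covariates are survey estimates. Balancing methods reweight one group of units so that its covariate means match a target (Hainmueller, 2012; Zubizarreta, 2015). With noisy covariates, the weights reach the target partly by fitting the noise. The balance that the analyst reports is then not the balance that determines the bias.

Rubinstein, Haviland and Choi (2021), hereafter RHC, met this problem in a region-level study of Medicaid expansion. They apply regression calibration (Carroll et al., 2006): each noisy covariate is replaced by an estimate of its conditional mean before the weights are computed. They prove that stable balancing weights (SBW) are then consistent for independent Gaussian covariates, and show that bias may remain for other distributions. Their simulations also reveal a contrast. With dependent Gaussian covariates SBW stays nearly unbiased, while H-SBW, their variant that uses state membership to reduce variance, does not. Their general remedy requires a correct model for the joint law of the covariates. We ask when such a model can be dispensed with.

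Our first contribution is to show that symmetry of the algorithm can replace both independence and normality of the covariates. We calibrate with the nonparametric maximum likelihood estimate (NPMLE) of a prior, computed as if the regions were independent. For bounded covariates and known Gaussian errors, this calibration is accurate for every algorithm that ignores the labels of the regions, however discontinuous or adaptive the algorithm is. The guarantee also covers polynomial basis expansions, an extension that RHC left to future work.

Our second contribution is to determine, up to a factor $n^{o(1)}$, the cost of letting the algorithm use state membership when states have equal size. Pooling states helps only while there are more states than statistically distinguishable types of state. Once the number of regions per state exceeds a fixed power of the number of states, calibrating each state separately is optimal up to logarithms.

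Earlier corrections are built for particular weights. McCaffrey, Lockwood and Setodji (2013) treat inverse probability weights. Wen and Yan (2024) treat entropy balancing and the covariate balancing propensity score for independent units.

Posterior means are immune to selection when the prior is correct (Dawid, 1994), which motivates the empirical Bayes correction of Efron (2011). For fixed parameters, compound decision theory (Robbins, 1951) shows that NPMLE posterior means are close to those under the empirical prior (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). These in turn are close to the best symmetric rule (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024; see also Weinstein, 2021). Such results do not settle our question. Even the oracle estimates typically miss the covariates by order $\sqrt n$ in Euclidean norm, and data-dependent weights might align with that error. We show that symmetric weights cannot, by applying a permanent inequality of Han and Niles-Weed to the data together with a hypothetical second survey. Nguyen (2016) studies pooling across groups in hierarchical Dirichlet models. We know of no earlier counterpart of our minimax result for states.

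Section 2 gives the setting and the calibration. Section 3 describes the results, Section 4 discusses their limits, and Section 5 concludes. The Appendix contains the formal statements and proofs.

## 2 Methods

### 2.1 Notation and assumptions

There are $n\ge3$ treated regions, with covariates $x_i\in\mathcal X=[-B,B]^q$ for a known $B\ge1$. We observe
$$W_i=x_i+\nu_i,\qquad \nu_i\stackrel{iid}{\sim}N(0,I_q).\tag{1}$$
A known nonsingular error covariance reduces to (1) by a linear transformation. We treat $x=(x_1,\dots,x_n)$ as fixed. By conditioning, our bounds cover random covariates with any dependence, provided they are independent of the errors. We write $\|\cdot\|$ for the Euclidean norm and $\Lambda=B\log n$.

### 2.2 Symmetric algorithms

An *algorithm* is a measurable, possibly randomized, map from $W$ to a nonzero vector $\gamma\in\mathbb R^n$. It is symmetric under a group of permutations if $\gamma(\pi w)$ has the same law as $\pi\gamma(w)$ for every $\pi$ in the group. We use three groups.

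- A *region-symmetric* algorithm is symmetric under all permutations. Examples include SBW, entropy balancing, and matching with random tie-breaking.
- A *stratified* algorithm is symmetric under permutations within each of $K$ fixed strata.
- A *state-symmetric* algorithm acts on $m$ states of $p$ regions each. It is symmetric under permutations within states and permutations of whole states. H-SBW is an example.

Any calibration, trimming or tuning that respects the symmetry counts as part of the algorithm.

### 2.3 Estimand

Let $\phi$ be a feature and let $\hat\phi_i$ estimate $\phi(x_i)$. Whatever the target, the reported imbalance in $\phi$ differs from the true imbalance by the *calibration error*
$$\operatorname{err}(\gamma,\hat\phi)=\sum_i\gamma_i\{\hat\phi_i-\phi(x_i)\}.$$
For fixed weights and $\hat X=W$, this error is of order $\|\gamma\|$. For weights computed from $W$, it can be $\sqrt n$ times larger.

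To connect it with treatment effects, we use the outcome model of RHC,
$$Y_i=b_0+b^\top x_i+e_i,\qquad e_i=\epsilon_i+\xi_{s(i)}.\tag{2}$$
Here $s(i)\in\{1,\dots,m\}$ is the state of region $i$. The $\epsilon_i$ and $\xi_s$ are centered, independent of each other and of $W$, and have variances $\sigma_\epsilon^2$ and $\sigma_\xi^2$.

The estimand is $\psi=b_0+b^\top\upsilon$, the mean treated outcome at a target covariate mean $\upsilon$. Its estimator is $\hat\psi=\sum_i\gamma_iY_i$. We take $\upsilon$ as given. Estimating it from $n_0$ control regions adds an error $O_P(n_0^{-1/2})$.

### 2.4 Estimation

For a prior $G$, let $f_G$ be the density of $G*N(0,I)$. We compute the NPMLE (Kiefer and Wolfowitz, 1956) over priors on $\mathcal X$ and take posterior means:
$$\hat G\in\arg\max_G\prod_if_G(W_i),\qquad \hat\phi_i=\mathbb E_{\hat G}[\phi(X)\mid W=W_i].\tag{3}$$
The maximizer is chosen as a function of the unordered data. With strata, we apply (3) within each stratum. We write $\hat X_i$ for the calibrated covariate vector.

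## 3 Results

### 3.1 Algorithms that ignore state membership

Proposition 1 shows that, for every stratified algorithm and polynomial feature, with high probability
$$|\operatorname{err}(\gamma,\hat\phi)|\le C\sqrt K\,\Lambda^C\,\|\gamma\|.$$
When $K=1$, $B$ is fixed and $\|\gamma\|^2=O(1/n)$, this is the root-$n$ rate up to logarithms.

Proposition 2 shows that SBW computed on $\hat X$ is feasible and attains this rate, provided the true covariates surround the target. If $\sigma_\xi>0$ and the average state size exceeds a suitable power of $\log n$, the calibration error is negligible next to the outcome noise.

Proposition 3 explains the behavior of SBW in RHC's simulations. If the empirical distribution of the covariates approaches a Gaussian, linear calibration is consistent for every region-symmetric algorithm with $\|\gamma\|^2=O(1/n)$, under mild tail conditions.

### 3.2 Algorithms that use state membership

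Let $n=mp$ and define the minimax calibration error
$$\mathcal R(m,p)=\inf_{\hat X}\ \sup_{x\in\mathcal X^n}\ \sup_\gamma\ \mathbb E_x\frac{\|\sum_i\gamma_i(\hat X_i-x_i)\|}{\|\gamma\|}.$$
The infimum is over all measurable functions of $W$, and $\gamma$ ranges over state-symmetric algorithms. For fixed $q$ and $B$, Proposition 4 shows that
$$\mathcal R(m,p)^2=n^{o(1)}\min\{m,e^{H(p)}\},\qquad H(p)=\frac{(\log p)^{q+1}}{2(q+1)!\,\{\log\log(16p)\}^q}.\tag{4}$$
To leading order in the exponent, $e^{H(p)}$ counts the covariate distributions that $p$ noisy regions can tell apart. For weights with $\|\gamma\|^2\asymp1/n$, the consequences are as follows.

| State size | Best guaranteed calibration error |
|---|---|
| $H(p)=o(\log m)$ | $m^{-1/2+o(1)}$ |
| $H(p)\sim a\log m$, with $0<a\le1$ | $m^{-(1-a)/2+o(1)}$ |
| $p\ge m^\varepsilon$ | $p^{-1/2}$, up to logarithms |

The error is not monotone in $p$. With one covariate, its exponent in $m$ reaches zero at $\log p\sim(2\log m\log\log m)^{1/2}$.

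Under (2) with $\sigma_\xi>0$, weights of order $1/n$ have standard error of order $m^{-1/2}$. In the last row of the table, one calibration can make the error negligible for the whole class if $p/m$ exceeds a suitable power of $\log n$. No calibration can do so if $p=O(m)$.

## 4 Discussion

### 4.1 Methodological considerations

Dependence among the covariates harms calibration only to the extent that the algorithm can use it. A region-symmetric algorithm behaves the same way after the regions are shuffled, so only their empirical distribution matters. A state-symmetric algorithm can respond to the composition of each state. A calibration for that class must learn the distribution of these compositions, and (4) gives the cost of doing so.

### 4.2 Limitations

We assume exactly Gaussian errors with known covariance. Chen, Deb and Ignatiadis (2026) study normal approximations in empirical Bayes estimation, and a similar extension here would be useful. Our power of $\log n$ is not optimized and grows with $q$, so the bounds are not numerically informative with dozens of covariates.

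Error-free covariates and unequal error variances are covered only when they define a small number of strata. For nonlinear features we bound the calibration error, but do not show that exact balance is feasible.

The lower bound in (4) concerns one calibration used for a whole class. It does not rule out a better correction designed for H-SBW alone. Finally, the pooled state-level calibration in our proof searches a large finite set of priors, and we do not claim that it is computationally efficient.

## 5 Conclusion

With bounded covariates of fixed dimension and known Gaussian errors, region-symmetric weighting needs no model for the joint law of the covariates. A single empirical Bayes calibration is accurate up to logarithms for every such algorithm. Serving every algorithm that also uses state membership has an unavoidable cost, whose exponent is given by (4).

## Appendix A: Proofs

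Sections A.1 and A.2 state the propositions, and Section A.3 proves them. Model (1) holds throughout.

### A.1 Region-symmetric and stratified algorithms

Proposition 1 is the general guarantee for the calibration (3).

**Proposition 1.** *For each degree $r$ there is a constant $C=C(q,r)$ with the following property. For every $x\in\mathcal X^n$, every stratified algorithm with $K$ strata, and every monomial $\phi$ of degree at most $r$,*
$$\mathbb P_x\Big(|\operatorname{err}(\gamma,\hat\phi)|>C\sqrt K\,\Lambda^C\|\gamma\|\Big)\le Cn^{-2}.$$

Proposition 2 applies this bound to SBW. These weights minimize $\|\gamma\|^2$ subject to $\gamma\ge0$, $\sum\gamma_i=1$ and $\sum\gamma_i\hat X_i=\upsilon$, where $\hat X$ is given by (3) with $K=1$. We use uniform weights if the program is infeasible. State sizes may be unequal here.

**Proposition 2.** *Fix $q$, $B$, $c\in(0,1)$ and the parameters of (2). Suppose that, for every unit vector $\theta$, at least $cn$ regions satisfy $\theta^\top(x_i-\upsilon)\ge c$. Then, with probability tending to one, SBW is feasible, $\|\gamma\|^2\le C/n$, and*
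$$\Big|\hat\psi-\psi-\sum_i\gamma_ie_i\Big|\le C(\log n)^Cn^{-1/2}.$$
*Suppose also that the outcome errors are Gaussian, $\sigma_\xi>0$, and $n/\{m(\log n)^{2C}\}\to\infty$. Then $(\hat\psi-\psi)/v\to N(0,1)$ in distribution, where*
$$v^2=\sigma_\epsilon^2\|\gamma\|^2+\sigma_\xi^2\sum_s\Big(\sum_{i:s(i)=s}\gamma_i\Big)^2.$$

Proposition 3 concerns the linear calibration used by RHC.

**Proposition 3.** *Fix $q$. Suppose that $\max_i\|x_i\|\le n^{o(1)}$, and that the empirical distribution of the $x_i$ converges to $N(\upsilon_1,\Sigma)$ weakly and in second moments. Let $\tilde X_i=\upsilon_1+\Sigma(\Sigma+I)^{-1}(W_i-\upsilon_1)$. Then every sequence of region-symmetric algorithms satisfies*
$$\sum_i\gamma_i(\tilde X_i-x_i)=o_P(\sqrt n\,\|\gamma\|).$$

### A.2 State-symmetric algorithms

Proposition 4 makes (4) precise.

**Proposition 4.** *Fix $q$, $B$ and $\varepsilon>0$. There is a constant $C$ such that, for all $m$ and $p$ with $n=mp\ge3$:*

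*(a)* $C^{-1}n^{-\varepsilon}\le\mathcal R(m,p)^2/\min\{m,e^{H(p)}\}\le Cn^\varepsilon$.

*(b) If $p\ge m^\varepsilon$, then* $C^{-1}\sqrt m\le\mathcal R(m,p)\le C\sqrt m(\log n)^C$.

*The lower bounds hold even for deterministic algorithms whose weights lie in $[0,2/n]$ and sum to one.*

*Remark.* The factor $\sqrt K$ in Proposition 1 is necessary for equal strata. This follows from the lower bound proof below, with one type per stratum and the stratum label in place of the classifier. Taking $K=n$ shows that, without symmetry, no single calibration has vanishing error for all algorithms with weights in $[0,2/n]$.

### A.3 Proofs

In the lemmas, the data consist of $m$ blocks $W_s=(W_{s1},\dots,W_{sp})$, and $n$ is any integer with $n\ge\max(mp,3)$. The case $p=1$ corresponds to region symmetry. Unless stated otherwise, constants depend only on $q$ and $r$. We use the following notation.

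- $R=B+4\sqrt{\log n}$.
- $G_x$ is the law on $\mathcal X^p$ of a uniformly chosen block of $x$, with its regions in uniformly random order.
- $\mu^G_{sc}=\mathbb E_G[\phi(X_{sc})\mid W_s]$, for an exchangeable prior $G$ on $\mathcal X^p$ and a monomial $\phi(x)=x^\alpha$ with $1\le|\alpha|\le r$.
- $P_z$ is the density of a uniformly reordered copy of $z\in\mathcal X^p$ plus $N(0,\tfrac12I)$ noise.
- $D$ is the smallest dimension of a linear subspace of $L^1$ that is within distance $n^{-5}$ of every $P_z$.
- $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.
- $\mathrm{He}_\alpha$ is the Hermite polynomial satisfying $\mathbb E\,\mathrm{He}_\alpha(x+\nu)=x^\alpha$.

The first lemma is the permanent bound of Han and Niles-Weed (2024). We include their argument because we need it for a general reference density.

**Lemma 1.** *Let $P_1,\dots,P_m,Q$ be positive densities, and let $P=\frac1{m!}\sum_\pi\bigotimes_sP_{\pi(s)}$. Suppose the matrix $A_{st}=m^{-1}\int P_sP_t/Q$ is finite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If $\lambda_j\le1-\kappa$ for all $j\ge2$, where $0<\kappa\le1$, then*
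$$\int P^2/Q^{\otimes m}\le\lambda_1^m\exp\{(1+\log\kappa^{-1})\operatorname{tr}A\}.$$
*If $Q=m^{-1}\sum_sP_s$, then $\lambda_1=1$ with a constant eigenvector, and we may take $\kappa=\min_{s,t}(\int\sqrt{P_sP_t})^2$.*

*Proof.* The matrix $A$ is positive semidefinite, and the integral equals $m^m\operatorname{per}(A)/m!$. Let $\zeta$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}(A)=\mathbb E\prod_s|\zeta_s|^2\le m^{-m}\,\mathbb E\|\zeta\|^{2m}.$$
The variable $\|\zeta\|^2$ is distributed as $\sum_j\lambda_jE_j$, with $E_j$ independent standard exponentials. Also $\lambda_1\ge\int(m^{-1}\sum_sP_s)^2/Q\ge1$. The integral is therefore at most
$$\sum_{k_1+\dots+k_m=m}\ \prod_j\lambda_j^{k_j}\le\lambda_1^m\prod_{j\ge2}(1-\lambda_j)^{-1}.$$
Now use $-\log(1-\lambda)\le\lambda(1+\log\kappa^{-1})$ for $0\le\lambda\le1-\kappa$.

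When $Q$ is the average density, $A$ is doubly stochastic, and $A_{st}\ge\kappa/m$ by Cauchy–Schwarz. Then $A-(\kappa/m)\mathbf 1\mathbf 1^\top$ has nonnegative entries and row sums $1-\kappa$, which bounds the remaining eigenvalues. ∎

The next lemma is the main step. It shows that a symmetric algorithm cannot align with the error of the oracle posterior means.

**Lemma 2.** *For every $x$ and every state-symmetric algorithm, with probability at least $1-Cn^{-3}$,*
$$|\operatorname{err}(\gamma,\mu^{G_x})|\le Cp\sqrt D\,\Lambda^C\|\gamma\|.$$

*Proof.* *Step 1: comparison with independent blocks.* Apply Lemma 1 with $P_s=P_{x_s}$ and $Q=m^{-1}\sum_sP_s$. The affinity $\int\sqrt{fg}$ is jointly concave. For two Gaussians with covariance $\frac12I$ and means $z,z'$, it equals $e^{-\|z-z'\|^2/4}$. Hence $\kappa\ge e^{-2B^2pq}$.

We claim that $\operatorname{tr}A\le D+1$. Let $\tilde P_s$ approximate $P_s$ in the subspace that defines $D$. Suppose more than $D$ eigenvalues are at least $1/m$. Then the span of their eigenvectors contains a unit vector $u$ with $\sum_su_s\tilde P_s=0$. The function $\rho=\sum_su_sP_s$ satisfies $|\rho|\le mQ$ and $\int|\rho|\le\sqrt m\,n^{-5}$. Thus
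$$u^\top Au=m^{-1}\int\rho^2/Q\le\sqrt m\,n^{-5}<1/m,$$
a contradiction. All eigenvalues are at most one, so the claim follows. Consequently
$$\log\int P^2/Q^{\otimes m}\le CB^2pD.\tag{5}$$

*Step 2: a second survey.* Given an array $X$, let $V=X+N(0,\frac12I)$. Draw an independent $Z\sim N(0,\frac12I)$ and set $W=V+Z$ and $W'=V-Z$. Given $X$, the arrays $W$ and $W'$ are independent and both follow (1). This is the usual Gaussian splitting (see, e.g., Oliveira, Lei and Tibshirani, 2021), used here only within the proof.

Let $\omega(w)=\mathrm{He}_\alpha(w)1\{\|w\|_\infty\le R\}$ and $\bar\omega(z)=\mathbb E\,\omega(z+\nu)$. Then $|\omega|\le M:=CR^r$. By Cauchy–Schwarz and the Gaussian tail bound, $|\bar\omega-\phi|\le CB^rn^{-4}$ on $\mathcal X$. With $\gamma=\gamma(W)$, define
$$S=\|\gamma\|^{-1}\sum_{s,c}\gamma_{sc}\big\{\omega(W'_{sc})-\mathbb E_{G_x}[\bar\omega(X_{sc})\mid W_s]\big\}.$$

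First let the blocks of $X$ be independent draws from $G_x$, so that $V\sim Q^{\otimes m}$. Given $(W,\gamma)$, the contributions of the blocks to $S$ are independent and centered. That of block $s$ lies in an interval of length $2M\sqrt p\,\|\gamma_s\|/\|\gamma\|$. Hoeffding's inequality gives $\mathbb P(|S|>t)\le2e^{-t^2/(2pM^2)}$.

Next let $X$ be a uniformly random rearrangement of $x$ under the state symmetry group, so that $V\sim P$. By symmetry of the algorithm and exchangeability of $G_x$, the statistic $S$ has the same law as when $X=x$. In both experiments $S$ is generated from $V$ by the same randomization. Cauchy–Schwarz and (5) give
$$\mathbb P_x(|S|>t)^2\le2\exp\{CB^2pD-t^2/(2pM^2)\}.$$
Thus $|S|\le Cp\sqrt D\Lambda^C$ with probability at least $1-n^{-3}$.

*Step 3: removing the second survey.* When $X=x$, the $W'_i$ are independent of each other and of $\gamma$. By Hoeffding's inequality, with probability at least $1-n^{-3}$,
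$$\Big|\sum_i\gamma_i\{\omega(W_i')-\bar\omega(x_i)\}\Big|\le CM\sqrt{\log n}\,\|\gamma\|.$$
Subtract $\|\gamma\|S$ from this sum. Replacing $\bar\omega$ by $\phi$ in the difference costs at most $CB^rn^{-4}\sqrt n\|\gamma\|$, and the lemma follows. ∎

Lemmas 3 and 4 control the estimation of the prior. They follow the strategy of Zhang (2009) and Jiang and Zhang (2009). We need versions that cover higher moments and whose constants do not grow with the block dimension.

**Lemma 3.** *Let $G,G'$ be priors on $[-B,B]^d$. Let $\mu,\mu'$ be their posterior means of $X^\alpha$ under $N(0,I_d)$ noise, where $1\le|\alpha|\le r$. Then, with $C$ depending only on $r$,*
$$\int(\mu'-\mu)^2f_G\le C\Lambda^C\{h^2(f_G,f_{G'})+n^{-1}\}.$$

*Proof.* Let $L_G(w)=\int e^{w^\top z-\|z\|^2/2}\,dG(z)$, so that $\mu=\partial^\alpha L_G/L_G$. Put $L=L_G+L_{G'}$, $g=(L_{G'}-L_G)/L$ and $F=f_G+f_{G'}$. Then $\int g^2F\le2h^2(f_G,f_{G'})$, and
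$$L_G(\mu'-\mu)=\partial^\alpha(gL)-\mu'gL.$$
We have $|\partial^\beta L|\le B^{|\beta|}L$. Where $|g|\le\frac12$, we have $L_G\ge L/4$. Elsewhere, $|\mu'-\mu|\le2B^r\le4B^r|g|$. In both cases,
$$|\mu'-\mu|\le CB^r\max_{\beta\le\alpha}|\partial^\beta g|.\tag{6}$$

Freeze the coordinates that do not appear in $\alpha$, leaving $j\le r$ variables. For an imaginary shift $y$ of these variables with $\|y\|_\infty\le1/(rB)$, we have $\operatorname{Re}L(w+iy)\ge\cos(1)L(w)$. So $g$ is analytic and bounded by 2 on this strip.

Tile $[-R,R]^j$ by cubes of side $\ell\in[1/(8rR),1/(4rR)]$, and put $k=\lceil\log_2n\rceil$. On each cube, take the Taylor polynomial $T$ of $g$ about the center, with degree less than $k$ in each variable. By Cauchy's estimates, $g-T$ and its derivatives of order at most $r$ are bounded by $CB^r/n$ on the cube. Markov's polynomial inequality gives
$$\sup|\partial^\beta T|\le(2k^2/\ell)^{|\beta|}\sup|T|,$$
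and expansion in Legendre polynomials gives $\sup T^2\le k^{2j}\operatorname{avg}T^2$. Hence, on each cube,
$$\sup|\partial^\beta g|^2\le C\Lambda^C(\operatorname{avg}g^2+n^{-2}).$$

The free partial derivatives of $\log F$ are at most $2R$ in absolute value, so $F$ varies by a bounded factor on each cube. Multiply the square of (6) by $F$, sum over the cubes, and integrate over the frozen coordinates. The remaining region has $f_G$-mass at most $2rn^{-8}$, and $|\mu'-\mu|\le2B^r$ there. ∎

**Lemma 4.** *Let $\mathcal G$ be a finite set of exchangeable priors on $\mathcal X^p$. With probability at least $1-Cn^{-3}$, every $G\in\mathcal G$ with $\prod_sf_G(W_s)\ge\frac12\prod_sf_{G_x}(W_s)$ satisfies*
$$\|\mu^G-\mu^{G_x}\|^2\le Cp\Lambda^C\log(n|\mathcal G|).$$

*Proof.* Write $f=f_{G_x}$. For any nonnegative symmetric function $u$ of a block, $m^{-1}\sum_s\mathbb E\,u(W_s)=\int uf$. Independence and the arithmetic–geometric mean inequality give
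$$\mathbb E\prod_su(W_s)\le\Big(\int uf\Big)^m.\tag{7}$$
Taking $u=\sqrt{f_G/f}$, we obtain
$$\mathbb P\Big(\prod_s\frac{f_G}{f}(W_s)\ge a\Big)\le a^{-1/2}e^{-mh^2(f_G,f)/2}.\tag{8}$$
So, outside an event of probability $\sqrt2n^{-3}$, every $G$ in the statement has $mh^2(f_G,f)\le2\log(n^3|\mathcal G|)$.

Let $\Delta_G(W_s)=\sum_c(\mu^G_{sc}-\mu_{sc}^{G_x})^2$. This is a symmetric function bounded by $M=4pB^{2r}$. Apply (7) to $u=e^{\Delta_G/M}\le1+2\Delta_G/M$. Outside an event of probability $n^{-3}$, all $G\in\mathcal G$ satisfy
$$\sum_s\Delta_G(W_s)\le2m\int\Delta_Gf+M\log(n^3|\mathcal G|).$$
Apply Lemma 3 to each of the $p$ terms of $\Delta_G$. ∎

**Proof of Proposition 1.** Consider one stratum, and condition on the data in the others. The weights in this stratum are a region-symmetric function of its data, so the lemmas apply with $p=1$. If these weights all vanish, set $S=0$ in Lemma 2.

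In the Hermite expansion of $P_z/P_0$, the terms of degree greater than $k$ have squared $L^2(P_0)$ norm $\sum_{j>k}(2\|z\|^2)^j/j!$. This is at most $n^{-10}$ for $k=\lceil CR^2\rceil$. Hence $D\le(k+1)^q\le C\Lambda^C$.

With probability at least $1-2qn^{-7}$, the data lie in $[-R,R]^q$. On this box $L_G\ge e^{-2qR^2}$, and
$$\partial^\alpha L_G(w)=\sum_\beta\frac{w^\beta}{\beta!}\int z^{\alpha+\beta}e^{-\|z\|^2/2}\,dG(z).$$
For a large constant $C$, truncate the series at $|\beta|\le CR^2$ and round the integrals to precision $e^{-CR^2}$. Choose one prior for each pattern of rounded values. This gives a set $\mathcal G$ with $\log|\mathcal G|\le C\Lambda^C$. Every prior $G$ has a neighbor $G'\in\mathcal G$ such that, on the box,
$$|\partial^\alpha L_{G'}-\partial^\alpha L_G|\le n^{-2}L_G\qquad(0\le|\alpha|\le r).$$

The neighbor of $\hat G$ has at least half the likelihood of $\hat G$, and therefore at least half that of $G_x$. Its posterior means are within $CB^rn^{-2}$ of $\hat\phi$. Lemma 4 gives $\|\hat\phi-\mu^{G_x}\|\le C\Lambda^C$.

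By Lemma 2 and Cauchy–Schwarz, the error in stratum $j$ is at most $C\Lambda^C\|\gamma^{(j)}\|$ with probability at least $1-Cn^{-3}$, where $\gamma^{(j)}$ denotes its weights. Take a union bound over the strata and use $\sum_j\|\gamma^{(j)}\|\le\sqrt K\|\gamma\|$. ∎

**Proof of Proposition 2.** The overlap condition implies $\upsilon\in\mathcal X$. Let $\Theta$ be a finite $c/(8B\sqrt q)$-net of the unit sphere, and let $t=4c^{-1}\log c^{-1}$. For $\theta\in\Theta$, define region-symmetric weights $\gamma_i^\theta\propto e^{t\theta^\top W_i}$ that sum to one.

By Chebyshev's inequality, $\|\gamma^\theta\|^2\le C/n$ with probability tending to one, and
$$\sum_i\gamma_i^\theta\,\theta^\top(x_i-\upsilon)=\Psi'(t)+o_P(1),\qquad\Psi(t)=\log\frac1n\sum_ie^{t\theta^\top(x_i-\upsilon)}.$$
By convexity and overlap, $\Psi'(t)\ge\Psi(t)/t\ge c+t^{-1}\log c=3c/4$.

Put $z_\theta=\sum_i\gamma_i^\theta\hat X_i\in\mathcal X$. By Proposition 1, with probability tending to one, $\theta^\top(z_\theta-\upsilon)\ge c/2$ for all $\theta\in\Theta$. Every unit vector then has inner product at least $c/4$ with some $z_\theta-\upsilon$. Thus $\upsilon$ lies in the convex hull of the $z_\theta$. The corresponding convex combination of the $\gamma^\theta$ is feasible, so the SBW solution has $\|\gamma\|^2\le C/n$.

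SBW is region-symmetric, and on the feasible event
$$\hat\psi-\psi-\sum_i\gamma_ie_i=b^\top\sum_i\gamma_i(x_i-\hat X_i).$$
Proposition 1 bounds the right side. With Gaussian outcome errors, $\sum_i\gamma_ie_i/v$ is standard normal given $W$. Finally, $v^2\ge\sigma_\xi^2/m$ because the weights sum to one. ∎

**Proof of Proposition 3.** Let $\mu_n$ be the posterior mean of $X$ under the empirical prior $G_x$, and let $\mu$ be the linear calibration map. Apply Lemma 2 with $p=1$, $B=n^{o(1)}$ and $D\le C\Lambda^C$. It gives $\sum_i\gamma_i\{\mu_n(W_i)-x_i\}=o_P(\sqrt n\|\gamma\|)$.

By Cauchy–Schwarz, it remains to show that
$$\frac1n\sum_i\mathbb E\|\mu_n(W_i)-\mu(W_i)\|^2=\int\|\mu_n-\mu\|^2f_{G_x}\to0.$$
Weak convergence gives $\mu_n\to\mu$ uniformly on compact sets, and the laws $f_{G_x}$ are tight. Convergence of second moments and conditional Jensen's inequality make $\|\mu_n\|^2$ and $\|\mu\|^2$ uniformly integrable under these laws. The limit follows. ∎

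From here on, constants may also depend on $B$ and on a small parameter $\tau>0$. Write $k=\log p/\log\log(16p)$, and let $M_\alpha(G)$ denote the moments of a prior on $\mathcal X$. As $p\to\infty$, a Riemann sum gives
$$\tfrac12\log p\sum_{\alpha\in\mathbb N^q}(1-|\alpha|/k)_+=(1+o(1))H(p).\tag{9}$$
The last two lemmas show that $H(p)$ counts the types of state. Counting mixtures through their moments goes back to Ghosal and van der Vaart (2001).

**Lemma 5.** *For every $\tau>0$, $D\le Ce^{(1+\tau)H(p)}n^\tau$.*

*Proof.* *Step 1: cells of priors.* For each $\alpha$, divide $[-B^{|\alpha|},B^{|\alpha|}]$ into as few intervals as possible of length at most $c\,p^{-1/2}8^{-|\alpha|}\sqrt{\alpha!}$, where $c$ is a small constant. Two priors are in the same cell if all their moments fall in the same intervals. The logarithm of the number of cells is at most
$$\sum_\alpha\big\{\tfrac12\log p-\tfrac12|\alpha|\log|\alpha|+C(|\alpha|+1)\big\}_+.$$
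For large $p$, the terms with $|\alpha|>2k$ vanish. The others equal $\frac12\log p\,\{(1-|\alpha|/k)_++o(1)\}$ uniformly. By (9), there are at most $Ce^{(1+\tau)H(p)}$ cells.

Fix a cell and a prior $G$ in it. It suffices to approximate, in dimension $Cn^\tau$, all $P_z$ for which the empirical distribution $G_z$ of $z_1,\dots,z_p$ lies in this cell.

*Step 2: comparison at a smaller noise level.* Let $\varphi_y$ be the $N(y,\frac14I)$ density, and put $f=G_z*\varphi_0$ and $g=G*\varphi_0$. The Hermite expansion and the hypercontractive bound $\|\mathrm{He}_\alpha\|_4\le3^{|\alpha|/2}\sqrt{\alpha!}$ give
$$\eta:=\Big\|\frac{f-g}{\varphi_0}\Big\|_{L^4(\varphi_0)}\le\sum_\alpha\frac{(2\sqrt3)^{|\alpha|}|M_\alpha(G_z)-M_\alpha(G)|}{\sqrt{\alpha!}}\le Cc\,p^{-1/2}.$$
Define $p\times p$ matrices
$$A^f_{ij}=p^{-1}\int\varphi_{z_i}\varphi_{z_j}/f,\qquad A^g_{ij}=p^{-1}\int\varphi_{z_i}\varphi_{z_j}/g.$$
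Each of $\varphi_{z_i}$, $f$ and $g$ is within a factor $e^{C(1+\|w\|)}$ of $\varphi_0$. With $u=\mathbf 1/\sqrt p$, Hölder's inequality therefore gives
$$\|A^g-A^f\|_{\rm op}\le C\eta,\qquad u^\top A^gu=1+\int\frac{(f-g)^2}g\le1+C\eta^2,\qquad\operatorname{tr}A^g\le C.$$

By Lemma 1, $A^fu=u$, and the other eigenvalues of $A^f$ are at most $1-\kappa$, where $\kappa=e^{-4qB^2}$. Choose $c$ so that $C\eta\le\kappa/2$. Then $\lambda_j(A^g)\le1-\kappa/2$ for $j\ge2$. At a unit vector $au+y$ with $y\perp u$, the quadratic form of $A^g$ is at most
$$a^2(1+C\eta^2)+2C\eta|a|\|y\|+(1-\kappa/2)\|y\|^2\le1+C'\eta^2.$$
So $\lambda_1(A^g)\le1+C/p$. Let $P_z'$ be defined as $P_z$, but with noise variance $\frac14$. Lemma 1 shows that $\rho_z=P_z'/g^{\otimes p}$ has norm at most $C$ in $L^2(g^{\otimes p})$.

*Step 3: adding the remaining noise.* Let $g_a$ be the density of $G*N(0,aI)$. Take $U\sim g_{1/4}$ and $V=U+N(0,\frac14I)$. Define $T:L^2(g_{1/4})\to L^2(g_{1/2})$ by $T\rho=\mathbb E[\rho(U)\mid V]$. Then
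$$P_z/g_{1/2}^{\otimes p}=T^{\otimes p}\rho_z.$$
We claim that the singular values $1=s_0\ge s_1\ge\cdots$ of $T$ satisfy, uniformly in $G$,
$$s_1\le1-c',\qquad\sum_js_j^{2/J}\le C_J\quad\text{for every integer }J\ge1.\tag{10}$$

Consider the analogous operator from variance $a>0$ to variance $a'>a$. Its squared Hilbert–Schmidt norm is a constant multiple of
$$\iint\frac{g_a(y)}{g_{a'}(y')}\,e^{-\|y'-y\|^2/(a'-a)}\,dy\,dy'.$$
The integrand is bounded by $e^{C(1+\|y\|+\|y'\|)}$ times the exponential of
$$-\frac{\|y\|^2}{2a}+\frac{\|y'\|^2}{2a'}-\frac{\|y'-y\|^2}{a'-a}.$$
This form is negative definite, so the norm is bounded uniformly in $G$. Write $T$ as a product of $J$ such operators. Hölder's inequality for Schatten norms gives the second part of (10).

For the first part, $T$ is compact, and $\|T\rho\|=\|\rho\|$ forces $\rho(U)$ to be a function of $V$. Since $(U,V)$ has a positive density, $\rho$ is then constant. So $s_1<1$ for each $G$. The operator $T$ has the same singular values as the kernel $\sqrt{g_{1/4}(y)/g_{1/2}(y')}\,\varphi_0(y'-y)$ on Lebesgue $L^2$. By dominated convergence, this kernel is continuous in Hilbert–Schmidt norm under weak convergence of $G$. The set of priors is compact, which proves (10).

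Expand $\rho_z$ in products of singular functions of $T$. Discard the terms whose product of singular values is below $\delta=n^{-5}/C$. This changes $P_z$ by at most $n^{-5}$ in $L^1$. Since $\rho_z$ is symmetric, the retained part lies in a fixed space, with one dimension for each multiset of positive indices whose product of singular values is at least $\delta$. By (10), the number of such multisets is at most
$$\delta^{-2/J}\prod_{j\ge1}(1-s_j^{2/J})^{-1}\le C_J'\,n^{10/J}.$$
Take $J\ge10/\tau$. ∎

**Lemma 6.** *Fix $0<\tau<1/5$. For all large $p$, there are at least $\exp\{(1-5\tau)^{q+1}H(p)\}$ configurations of $p$ points in $[-\frac12,\frac12]^q$ whose empirical distributions $G_\ell$ satisfy*
$$h(f_{G_\ell},f_{G_{\ell'}})\ge p^{-1/2+\tau}\qquad(\ell\ne\ell').$$

*Proof.* Let $J=p^{o(1)}$ be the number of indices with $0<|\alpha|\le k$. Let $\mathcal L_\alpha$ be the product Legendre polynomials, normalized to have maximum one on $[-1,1]^q$. On $[-\frac12,\frac12]^q$, consider the densities
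$$1+\sum_{0<|\alpha|\le k}\theta_\alpha\mathcal L_\alpha(2z),$$
where $\theta_\alpha\in[0,1/J]$ is a multiple of $\delta_\alpha=p^{-1/2+2\tau+|\alpha|/(2k)}$. As in (9), the logarithm of their number is at least $\{(1-4\tau)^{q+1}-o(1)\}H(p)$.

For two distinct coefficient vectors, take an index $\alpha$ of least degree at which they differ. The monomial $z^\alpha$ is orthogonal to $\mathcal L_\beta(2z)$ unless $\beta\le\alpha$, and $\int z^\alpha\mathcal L_\alpha(2z)\,dz\ge12^{-|\alpha|}$. The two $\alpha$-moments therefore differ by at least $12^{-k}\delta_\alpha=p^{-o(1)}\delta_\alpha$.

By Hoeffding's inequality, each density has a sample of $p$ points whose moments of degree at most $k$ are within $p^{-1/2+\tau}$ of its own. Take these samples as the configurations. For large $p$, their $\alpha$-moments still differ by at least $12^{-k}\delta_\alpha/2$.

For $\|z\|_\infty\le1$ we have $\mathbb E\,\mathrm{He}_\alpha(z+\nu)^2\le2^{|\alpha|}\alpha!\le2^kp^{|\alpha|/k}$, using $k^k\le p$. By Cauchy–Schwarz,
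$$|M_\alpha(G_\ell)-M_\alpha(G_{\ell'})|=\Big|\int\mathrm{He}_\alpha\,(f_{G_\ell}-f_{G_{\ell'}})\Big|\le2^{1+k/2}p^{|\alpha|/(2k)}\,h(f_{G_\ell},f_{G_{\ell'}}).$$
Hence $h\ge p^{-1/2+2\tau-o(1)}$. ∎

**Proof of Proposition 4.** *Upper bounds.* Our calibrations take values in $\mathcal X$, so the ratio defining $\mathcal R$ is at most $C\sqrt n$. Events of probability $Cn^{-2}$ therefore contribute at most a constant. Proposition 1, with states as strata, gives $\mathcal R\le C\sqrt m(\log n)^C$. This proves the upper bound in (b), and in (a) when $m\le e^{H(p)}$.

Now suppose $e^{H(p)}<m$. Let $\mathcal G$ be a maximal set of exchangeable priors on $\mathcal X^p$ whose densities $f_G$ are more than $4n^{-5}$ apart in $L^1$. Each $f_G$ is a mixture of the $P_z$ convolved with $N(0,\frac12I)$. It is therefore within $n^{-5}$ of a fixed space of dimension at most $D$. A volume comparison gives $\log|\mathcal G|\le CD\log n$. Calibrate with the member of $\mathcal G$ that maximizes $\prod_sf_G(W_s)$.

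Some $G_0\in\mathcal G$ has $\int|f_{G_0}-f_{G_x}|\le4n^{-5}$. The symmetric set $\{f_{G_0}<(1-\frac1{2m})f_{G_x}\}$ has $f_{G_x}$-mass at most $8mn^{-5}$. With probability at least $1-8n^{-3}$, no block falls in it. The maximizer then has at least half the likelihood of $G_x$.

Lemmas 2 and 4 now give $\mathcal R^2\le Cp^2D(\log n)^C$. Since $H(p)/\log p\to\infty$, we have $p^2\le Ce^{\tau H(p)}\le Cn^\tau$. Lemma 5 yields $\mathcal R^2\le Cn^{4\tau}e^{H(p)}$. Take $\tau=\varepsilon/4$.

*Lower bounds.* Suppose we have $N\le m$ configurations $z_1,\dots,z_N$ of $p$ points in $[-\frac12,\frac12]^q$, which we call types. Assign at most $2m/N$ states to each type, and put $\delta=\frac14\sqrt{N/n}$. For $\sigma\in\{-1,1\}^N$, define $x^\sigma$ by giving each state of type $\ell$ the configuration $z_\ell$, with $\sigma_\ell\delta$ added to every first coordinate.

Suppose also that some symmetric classifier $\hat\ell(W_s)$ finds the types of all states with probability at least $7/8$ under every $x^\sigma$. We show that
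$$\mathcal R\ge c\sqrt N.\tag{11}$$

Fix a calibration whose worst-case risk, over the deterministic algorithms in the statement, is $\mathcal R'$. Replace $\hat X(w)$ by the average of $\pi^{-1}\hat X(\pi w)$ over the state symmetry group. By convexity this does not increase $\mathcal R'$, so we may assume that $\hat X$ is symmetric.

Let $d_s$ be the mean error of $\hat X$ in the first coordinate over state $s$. Flipping one sign $\sigma_\ell$ changes the law of the data by Kullback–Leibler divergence at most $4n\delta^2/N=1/4$, and hence by total variation less than $1/2$. It moves the affected state means by $2\delta$. The two-point bound, averaged over uniform $\sigma$, gives
$$\operatorname*{avg}_\sigma\ \mathbb E_{x^\sigma}\frac1m\sum_s\min(|d_s|,\delta)\ge\delta/4.\tag{12}$$

Fix $\sigma$. Let $a_s\in\{-1,1\}$ be the sign of the error that $\hat X$ would have in state $s$ if its type were $\hat\ell(W_s)$. With $\bar a$ the average of these signs, define
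$$\gamma_{sc}=n^{-1}\{1+(a_s-\bar a)/2\}.$$
This algorithm is deterministic and state-symmetric. Its weights lie in $[0,2/n]$ and sum to one. When all types are found, its error in the first coordinate is
$$(1-\bar a/2)\,\bar d+\frac1{2m}\sum_s|d_s|,$$
where $\bar d$ is the error of the uniform weights. On this event,
$$\frac1m\sum_s|d_s|\le2|\operatorname{err}(\gamma,\hat X)|+3|\bar d|.$$
Since $\|\gamma\|\le\sqrt{2/n}$, the left side of (12) is at most $6\mathcal R'/\sqrt n+\delta/8$. This proves (11).

With $N=1$ no classifier is needed, so $\mathcal R\ge c$ always. This settles both lower bounds for bounded $n$, and the lower bound in (a) when $H(p)\le\varepsilon\log n$.

In the remaining cases $p\ge\exp\{c(\log n)^{1/(q+1)}\}$, so every fixed positive power of $p$ grows faster than $\log n$. Choose $\tau$ with $(1-5\tau)^{q+1}\ge\max(1-\varepsilon,\frac12)$. Take as types the configurations of Lemma 6, keeping $m$ of them if there are more. Let $\hat\ell(W_s)$ maximize $\prod_cf_{G_\ell}(W_{sc})$.

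By (8), applied with blocks of size one, an unshifted state is misclassified with probability at most $Ne^{-p^{2\tau}/2}$. The likelihood ratio of the shift has second moment $e^{p\delta^2}\le e$. By Cauchy–Schwarz, some state is misclassified with probability at most $m(eNe^{-p^{2\tau}/2})^{1/2}$, which tends to zero. So (11) holds for large $n$, with
$$N\ge\min\{m,e^{(1-\varepsilon)H(p)}\}\ge n^{-\varepsilon}\min\{m,e^{H(p)}\}.$$
This proves (a). If $p\ge m^\varepsilon$, then $H(p)/2\ge\log m$ for large $n$, so $N=m$. This proves (b). ∎
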